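# A short proof of bias correction in K-fold cross-validation for smooth M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract** Fushiki (2011) proposed two corrections that remove the leading bias of K-fold cross-validation. We give a short, self-contained proof of his theorem. One approximation reduces the problem to estimation of a mean, where both corrections follow from a variance calculation. The setting is his: a smooth loss, a parameter of fixed dimension, equal folds, and moment conditions on the loss and the estimators. One of his six conditions is not needed. His square-integrability condition must include some control in the sample size $N$. Polynomial growth of the second moments suffices, and an example shows that mere finiteness does not. For fixed $K$, the remaining bias is $O(N^{-6/5})$. A supplementary argument gives $O(K^{-1}N^{-6/5})$ when $K$ varies with $N$, including the leave-one-out case.

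**Keywords** Bias correction · K-fold cross-validation · M-estimator · Prediction error

## 1 Introduction

K-fold cross-validation evaluates models fitted to part of a sample, so it is biased for the error of the model fitted to the whole sample. Burman (1989) calculated this bias and gave an additive correction. For leave-one-out cross-validation, Yanagihara et al. (2006, 2013) studied corrections based on weighted estimators. Fushiki (2011) extended two leave-one-out corrections to $K$ folds and found tuning constants that depend on $K$ alone. Related multifold criteria were studied by Vidoni (2015). Arlot (2017, Proposition 1) gives a short justification of Burman's correction, but it assumes that the expected optimism of the training error is exactly proportional to $1/N$.

Fushiki's proof is the only earlier proof of his theorem known to us. It quotes linear representations of the estimators, Burman's formula for the bias of cross-validation, and the bias calculation for the training error from the theory of information criteria. It then expands the difference of two cross-validation criteria in two stages. We replace these four steps by one lemma, proved with Taylor's formula and the Markov and Cauchy–Schwarz inequalities.

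The ingredients are not new. Local quadratic approximation is a standard method for M-estimators (for example, van der Vaart 1998, Chap. 5), and Fushiki's Example 1 shows that his corrections are exact for a scalar mean. Our contribution is to make that example prove the general theorem, with all remainders bounded in expectation.

Section 2 introduces the criteria, and Sect. 3 states the results. Section 4 contains the calculation for the mean and an example concerning integrability. Section 5 discusses the scope of the argument. The conditions and proofs are in the Appendix.

## 2 Problem formulation

Let $z_1,\ldots,z_N$ be independent with common distribution $F$ and empirical distribution $F_N$. Given a loss $\Psi$, let $\hat\theta(P)$ be a measurable choice of minimizer of $\int\Psi(z;\theta)\,\mathrm dP(z)$ over $\Theta$. We assume that it exists for the distributions used below. The prediction error is

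$$
s_N=L(\hat\theta(F_N)),\qquad\text{where } L(\theta)=\int\Psi(z;\theta)\,\mathrm dF(z).
$$

Divide the sample into $K\ge2$ folds of size $m=N/K$. Write $F^{(\alpha)}$ for the empirical distribution of fold $\alpha$ and $F^{(-\alpha)}$ for that of the other observations. If each observation in fold $\alpha$ receives weight $\lambda\in[0,1]$ and every other observation receives weight one, the estimator is

$$
\hat\theta^{(\alpha)}_\lambda=\hat\theta\big((1-t)F^{(-\alpha)}+tF^{(\alpha)}\big),\qquad t=\frac{\lambda}{K-1+\lambda}.
$$

Throughout, $t$ and $\lambda$ are related in this way. One of Fushiki's families is

$$
\mathrm{CV}^{\mathrm E}_{N,K}(\lambda)=\frac1K\sum_{\alpha=1}^K\int\Psi(z;\hat\theta^{(\alpha)}_\lambda)\,\mathrm dF^{(\alpha)}(z).
$$

At $\lambda=0$, this is ordinary cross-validation $\mathrm{CV}_{N,K}$. At $\lambda=1$, we have $t=1/K$ and $\hat\theta_1^{(\alpha)}=\hat\theta(F_N)$, so it is the training error $\mathrm{TR}_N$. The other family is

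$$
\mathrm{CV}^{\mathrm M}_{N,K}(\lambda)=(1-\lambda)\,\mathrm{CV}^{\mathrm E}_{N,K}(0)+\lambda\,\mathrm{CV}^{\mathrm E}_{N,K}(1).\tag{1}
$$

## 3 Bias correction of K-fold cross-validation

The constants found by Fushiki (2011) are

$$
\lambda^{\mathrm M}=(2K-1)^{-1},\qquad \lambda^{\mathrm E}=(K-1)\{(1-K^{-2})^{-1/2}-1\}.
$$

His Theorem 1 says that, for fixed $K$, each leaves a bias of $o((K-1)^{-1}N^{-1})$. We prove it with an explicit rate.

**Theorem 1** *Let $K\ge2$ be fixed, and let $N\to\infty$ through multiples of $K$. Under conditions* (A.1)–(A.5) *of the Appendix,*

1. $\mathrm E(\mathrm{CV}^{\mathrm M}_{N,K}(\lambda^{\mathrm M})-s_N)=O(N^{-6/5})$;
2. $\mathrm E(\mathrm{CV}^{\mathrm E}_{N,K}(\lambda^{\mathrm E})-s_N)=O(N^{-6/5})$.

Our conditions follow from Fushiki's (C.1)–(C.4) and (C.6), provided that the second moments in (C.4) are understood to be bounded in $N$, or at least of polynomial growth. Example 2 shows that his theorem fails if they are only finite for each $N$.

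Both parts come from one formula. Let $\theta_0$ minimize $L$, let primes denote derivatives in $\theta$, and put

$$
J=\int\Psi''(z;\theta_0)\,\mathrm dF(z),\qquad
\tau=\int\Psi'(z;\theta_0)^TJ^{-1}\Psi'(z;\theta_0)\,\mathrm dF(z).
$$

We will show that, for $\lambda\in\Lambda=\{0,\lambda^{\mathrm E},1\}$, the bias of $\mathrm{CV}^{\mathrm E}_{N,K}(\lambda)$ is within $O(N^{-6/5})$ of

$$
b(t)=\frac{\sigma^2}{2}\{(1-t)^2-1+K^{-2}\},\qquad \sigma^2=\frac{K^2\tau}{(K-1)N}.
$$

The expression in braces equals $K^{-2}$ at $t=0$ and $-2(K-1)K^{-2}$ at $t=1/K$. The value of $t$ corresponding to $\lambda^{\mathrm E}$ is $t^{\mathrm E}=1-(1-K^{-2})^{1/2}$. Hence

$$
(1-\lambda^{\mathrm M})\,b(0)+\lambda^{\mathrm M}\,b(1/K)=0,\qquad b(t^{\mathrm E})=0.\tag{2}
$$

Fushiki also remarks, without a separate proof, that his result holds for $K=N$. The next theorem covers that case and the intermediate ones.

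**Theorem 2** *Let $K=K_N\ge2$ be any divisor of $N$, and assume* (A.1)–(A.5) *along this sequence. Then both biases in Theorem 1 are $O(K^{-1}N^{-6/5})$, and hence $o((K-1)^{-1}N^{-1})$.*

## 4 Examples

**Example 1 (Mean)** Let $x_1,\ldots,x_N$ be independent and identically distributed vectors with mean zero and $\mathrm E|x_i|^2=\tau$. Take the loss

$$
q(x;\theta)=\tfrac12|\theta|^2-x^T\theta=\tfrac12|\theta-x|^2-\tfrac12|x|^2 .
$$

Let $u$ be the mean of the first fold and $v$ the mean of the other observations. The weighted estimator is $w_t=(1-t)v+tu$, and its average loss on the first fold is $q(u;w_t)$. The prediction error is $q(0;w_{1/K})$. We have

$$
\mathrm E|u|^2=\frac{K\tau}N,\qquad \mathrm E|w_{1/K}|^2=\frac\tau N,\qquad \mathrm E|u-v|^2=\frac\tau m+\frac\tau{N-m}=\sigma^2 .
$$

Since $w_t-u=(1-t)(v-u)$, the bias is exactly

$$
\mathrm E\{q(u;w_t)-q(0;w_{1/K})\}=\frac{(1-t)^2\sigma^2}{2}-\frac{(K+1)\tau}{2N}=b(t).\tag{3}
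$$

**Example 2 (Finite moments are not enough)** This example is not used in the proofs. Let $K=2$, let $z$ be uniform on $\{-1,0,1\}$, and put $\xi=\pi/4$ and $\Theta=(-2,2)\setminus\{\xi\}$. Choose a smooth function $\phi\ge0$ on $\Theta$ that vanishes outside $(1/2,1)$ and equals $\exp\{(\theta-\xi)^{-2}\}$ near $\xi$. Define

$$
\Psi(z;\theta)=(z-\theta)^2+1\{z=-1\}\,\phi(\theta).
$$

For $\lambda\in\Lambda$, the estimators exist and lie in $[-1,1]$. Indeed, if the value $-1$ has positive weight, the criterion tends to infinity at $\xi$. Otherwise, the minimizer is the weighted mean, which is algebraic and so differs from $\xi$.

Each estimator equals the weighted mean whenever that mean is at most $1/2$. Hoeffding's inequality therefore gives Fushiki's conditions (C.5) and (C.6) on the estimators and their linearization errors. His (C.1)–(C.3) hold with $\theta_0=0$. For each $N$, the prediction error and the criteria take finitely many values, so their second moments are finite.

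With probability at least $3^{-N}$, the sample has $\lfloor N\xi\rfloor$ ones and is otherwise zero. Then $|\hat\theta(F_N)-\xi|<1/N$. Thus, for large $N$,

$$
\mathrm Es_N\ge3^{-N-1}e^{N^2}\to\infty .
$$

On the other hand, $\mathrm E\,\mathrm{CV}_{N,2}=\mathrm Es_{N/2}$ and $0\le\mathrm{TR}_N\le1$. If the bias of $\mathrm{CV}^{\mathrm M}_{N,2}(\lambda^{\mathrm M})$ were bounded, we would have $\mathrm Es_N\le\frac23\mathrm Es_{N/2}+C$ for a constant $C$. Then $\mathrm Es_N$ would be bounded along powers of two, a contradiction.

## 5 Discussion

Two choices shorten the proof. First, the training error, ordinary cross-validation and the weighted criterion are treated as three values of one function, so they need only one calculation. Second, all estimators are confined to one deterministic ball. A single random variable then bounds both the error of linearizing an estimator and the error of replacing the loss by a quadratic. No assumption on the linearization error, such as Fushiki's (C.5), is required.

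Theorem 2 takes more work, because for $K=N$ the bias to be removed is only of order $N^{-2}$. Neither theorem covers nonsmooth losses or a dimension that grows with $N$. The exponent $6/5$ was chosen for convenience, and we do not claim that it is sharp.

## Appendix: Proofs

We write $|\cdot|$ for the Euclidean norm or the operator norm, $\|X\|_j=(\mathrm E|X|^j)^{1/j}$, and $I$ for the identity matrix. We abbreviate $\hat\theta_\lambda=\hat\theta^{(1)}_\lambda$.

**(A.1)** $\Theta\subset\mathbb R^p$ is open, and $\theta_0\in\Theta$ minimizes $L$.

**(A.2)** On a ball $B\subset\Theta$ centered at $\theta_0$, the Hessian $\Psi''(z;\cdot)$ exists and has Lipschitz constant $M(z)$, where $\int M^2\,\mathrm dF<\infty$.

**(A.3)** $\Psi(z;\theta_0)$, $|\Psi'(z;\theta_0)|^2$ and $|\Psi''(z;\theta_0)|$ are square-integrable under $F$, and $J$ is nonsingular.

**(A.4)** The second moments of $s_N$ and of $\mathrm{CV}^{\mathrm E}_{N,K}(\lambda)$, $\lambda\in\Lambda$, grow at most polynomially in $N$.

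**(A.5)** $\mathrm E|\hat\theta_\lambda-\theta_0|^l=O(N^{-l/2})$ for every positive integer $l$ and every $\lambda\in\Lambda$. For $\hat\theta_1=\hat\theta(F_N)$, which does not involve the folds, this holds along all sample sizes.

Fushiki's (C.1)–(C.3) imply (A.1)–(A.3), with $M$ a multiple of his bound $M_3$ on the third derivatives. Condition (A.4) is his (C.4) in the sense explained in Sect. 3, and (A.5) is his (C.6).

### Notation and localization

By (A.2) and (A.3), $\Psi$, $\Psi'$ and $\Psi''$ have a square-integrable envelope on $B$, so $L$ can be differentiated twice under the integral. Since $\theta_0$ is an interior minimizer, $L'(\theta_0)=0$ and the nonsingular matrix $J$ is positive definite. After an affine change of parameter, we may take $\theta_0=0$ and $J=I$. We may also subtract $\Psi(z;0)$ from the loss, so that $\Psi(z;0)=0$. These changes preserve the conditions, the biases and $\tau$.

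Put $r=N^{-2/5}$ and $U=\{\theta:|\theta|\le r\}$, with $N$ so large that $U$ lies in the interior of $B$. Let $\Omega$ be the event that $\hat\theta^{(\alpha)}_\lambda\in U$ for all $\alpha$ and all $\lambda\in\Lambda$. Write $\mathrm E_\Omega X=\mathrm E(X1_\Omega)$.

There are at most $3N$ such estimators, so (A.5) and Markov's inequality give $\Pr(\Omega^c)=O(N^{1-l/10})$ for every $l$. By Cauchy–Schwarz,

$$
\mathrm EX=\mathrm E_\Omega X+O(N^{-3})\quad\text{whenever $\|X\|_2$ grows at most polynomially.}\tag{4}
$$

Let $f(\theta)$ be the average loss on the first fold and $h(\theta)$ the average loss on the other observations. The event $\Omega$ is invariant under permutations of the folds. Hence (A.4) and (4) give, for $\lambda\in\Lambda$,

$$
\mathrm E(\mathrm{CV}^{\mathrm E}_{N,K}(\lambda)-s_N)=\mathrm E_\Omega\{f(\hat\theta_\lambda)-L(\hat\theta_1)\}+O(N^{-3}).\tag{5}
$$

Define $u$, $v$ and $w_t$ as in Example 1, using $x_i=-\Psi'(z_i;0)$. For $g=f,h,L$, put $x_g=-g'(0)$, so that $x_g=u,v,0$, respectively. Let $\varepsilon_g=\sup_U|g''-I|$. Taylor's formula gives

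$$
|g'(\theta)-(\theta-x_g)|\le r\varepsilon_g,\qquad |g(\theta)-q(x_g;\theta)|\le r^2\varepsilon_g\qquad(\theta\in U).\tag{6}
$$

If $g$ averages the losses of $k$ observations, let $M_g$ be the corresponding average of $M$. Then $\varepsilon_g\le|g''(0)-I|+rM_g$, and $g''(0)-I$ is an average of $k$ independent centered square-integrable matrices. Also, $\varepsilon_L\le r\int M\,\mathrm dF$. Since $N-m\ge N/2$,

$$
\|\varepsilon_f\|_2=O(m^{-1/2}+r),\qquad\|\varepsilon_h\|_2=O(r),\qquad\varepsilon_L=O(r).\tag{7}
$$

### Proof of Theorem 1

**Lemma 1** *Let $K$ be fixed. For $\lambda\in\Lambda$ and $g\in\{f,L\}$,*

$$
\mathrm E_\Omega\,|g(\hat\theta_\lambda)-q(x_g;w_t)|=O(r^3).
$$

*Proof* Let $\varepsilon=\max(\varepsilon_f,\varepsilon_h,\varepsilon_L)$. Since $(1-t)h'+tf'$ vanishes at $\hat\theta_\lambda$, the first inequality in (6) gives $|\hat\theta_\lambda-w_t|\le r\varepsilon$ on $\Omega$. The second then gives, on $\Omega$,

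$$
\begin{aligned}
|g(\hat\theta_\lambda)-q(x_g;w_t)|
&\le r^2\varepsilon+\big|(\hat\theta_\lambda-w_t)^T\{\tfrac12(\hat\theta_\lambda+w_t)-x_g\}\big|\\
&\le2r\varepsilon\,(r+|u|+|v|).
\end{aligned}
$$

For fixed $K$, the norms $\|\varepsilon\|_2$, $\|u\|_2$ and $\|v\|_2$ are all $O(r)$. Cauchy–Schwarz completes the proof. ∎

By (A.3), $q(u;w_t)$ and $q(0;w_{1/K})$ have bounded second moments. Applying (5), Lemma 1, (4) and (3) in turn, we obtain

$$
\mathrm E(\mathrm{CV}^{\mathrm E}_{N,K}(\lambda)-s_N)=\mathrm E\{q(u;w_t)-q(0;w_{1/K})\}+O(r^3)=b(t)+O(N^{-6/5})
$$

for $\lambda\in\Lambda$. Both parts of Theorem 1 follow from (1) and (2). ∎

### Proof of Theorem 2

Formulas (4)–(7) do not require $K$ to be fixed. To gain the factor $K^{-1}$, we compare each estimator with the deleted-fold estimator $a=\hat\theta(F^{(-1)})$. Such comparisons go back at least to Stone (1977).

We first need a lower bound on the curvature of $h$. Its proof uses the familiar device of squaring a failure probability by taking two independent blocks.

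**Lemma 2** *Let $G$ be the event that $a\in U$ and $h''\succeq I/4$ throughout $U$. Then $\Pr(G^c)=O(r^2/N)$.*

*Proof* Split the observations outside the first fold into two blocks whose sizes differ by at most one. Let $h_1,h_2$ be their average losses, and put $c=1/24$.

We have $\mathrm E(rM_{h_j})\to0$ and $\mathrm{Var}(rM_{h_j})=O(r^2/N)$. By Chebyshev's inequality and (A.5), outside an event of probability $O(r^2/N)$ we have $rM_{h_j}\le c$ for both $j$, and $U$ contains $a$ and minimizers of both $h_j$. The Hessian $h_j''$ is positive semidefinite at a minimizer and varies by at most $2c$ on $U$. Hence $h_j''\succeq-2cI$ on $U$ for both $j$.

By Chebyshev's inequality and independence, the probability that $|h_j''(0)-I|>c$ for both $j$ is $O(N^{-2})=O(r^2/N)$. Outside these two exceptional events, one block satisfies $h_j''\succeq(1-2c)I$ on $U$. Its weight in $h$ is at least $1/3$, so $h''\succeq(1/3-2c)I=I/4$. ∎

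Put $d=u-v$, $W=\sup_U|f'|$ and $\rho=m^{-1/2}+r$. Then $r\le\rho\le2$ and $\rho^2\le4Kr^2$. An average of $k$ of the $x_i$ has $L^4$ norm $O(k^{-1/2})$. Together with (6) and (7), this gives

$$
\|d\|_4+\|W\|_2+\|\varepsilon_f\|_2=O(\rho),\qquad \|v\|_4+\sup_U|L'|=O(r).
$$

Note that $(W,\varepsilon_f)$ is independent of $(1_G,\varepsilon_h,M_h)$.

Fix $\lambda\in\Lambda$ and let $\delta=\hat\theta_\lambda-a$. On $\Omega$,

$$
|\delta|\le2r,\qquad |f(a+\delta)-f(a)|\le2rW,\qquad |L(a+\delta)-L(a)|=O(r^2).
$$

By independence and Lemma 2, the set $\Omega\setminus G$ contributes $O(r^3/N)$ to the expectation of either increment. We therefore work on $\Omega_*=\Omega\cap G$. We write $\mathrm E_*$ for expectation restricted to $\Omega_*$, and $O_j(y)$ for a variable $X$ with $\|X1_{\Omega_*}\|_j=O(y)$. Since $\Pr(\Omega_*^c)=O(r^2)$, Cauchy–Schwarz gives

$$
\mathrm E_*|d|^2=\sigma^2+O(r\rho^2),\qquad \mathrm E_*|v|^2=\sigma^2/K+O(r^3).\tag{8}
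$$

*The displacement.* We have $h'(a)=0$ and $(1-t)h'(a+\delta)=-tf'(a+\delta)$, with $t\le1/2$. The curvature bound gives $|\delta|/4\le|h'(a+\delta)|\le2tW$, so $|\delta|\le8tW$. The same two equations give

$$
tf'(a)+H\delta=0,\tag{9}
$$

where $H$ is the average of $(1-t)h''+tf''$ over the segment from $a$ to $a+\delta$. By (6),

$$
f'(a)=f'(a)-h'(a)=-d+O_2(r\rho).
$$

The two bounds on $|\delta|$ and independence give

$$
|(H-I)\delta|\le(\varepsilon_h+t\varepsilon_f)|\delta|\le8t\varepsilon_hW+2tr\varepsilon_f=O_2(tr\rho).
$$

Therefore $\delta=td+O_2(tr\rho)$.

*The increment of $f$.* The difference between $f(a+\delta)-f(a)$ and $f'(a)^T\delta+\frac12|\delta|^2$ is at most $\varepsilon_f|\delta|^2\le16tr\varepsilon_fW$ in absolute value. Hence

$$
f(a+\delta)-f(a)=(-t+t^2/2)|d|^2+O_1(tr\rho^2).
$$

Using (8) and restoring the contribution of $\Omega\setminus G$, we get

$$
\mathrm E_\Omega\{f(\hat\theta_\lambda)-f(a)\}=\frac{\sigma^2}2\{(1-t)^2-1\}+O(tKr^3+r^3/N).\tag{10}
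$$

*The increment of $L$.* Now take $\lambda=1$, so that $t=1/K$. The matrix $A=(1-t)h''(a)+tI$ does not depend on the first fold. On $G$, it satisfies $|A^{-1}|\le4$ and $|A^{-1}-I|\le4\varepsilon_h$. Since $|\delta|\le8tW$,

$$
|(H-A)\delta|\le M_h|\delta|^2+t\varepsilon_f|\delta|=O_1(t^2\rho^2).
$$

Thus (9) gives $\delta=-tA^{-1}f'(a)+O_1(t^2\rho^2)$. As $L'(a)$ and $\varepsilon_L$ are $O(r)$, Taylor's formula yields

$$
L(a+\delta)-L(a)=-tL'(a)^TA^{-1}f'(a)+\tfrac12t^2|d|^2+O_1(t^2r\rho^2).
$$

The variable equal to $L'(a)^TA^{-1}\{f'(a)-L'(a)\}$ on $G$, and zero elsewhere, has bounded second moment. Its conditional mean given the observations outside the first fold is zero. By (4), replacing $f'(a)$ by $L'(a)$ in the last display changes its $\mathrm E_*$-expectation by $O(N^{-3})$.

Moreover, (6) gives $L'(a)=L'(a)-h'(a)=v+O_2(r^2)$, so

$$
L'(a)^TA^{-1}L'(a)=|v|^2+O_1(r^3).
$$

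Using (8) and again restoring $\Omega\setminus G$, we obtain

$$
\mathrm E_\Omega\{L(\hat\theta_1)-L(a)\}=-\frac{\sigma^2}{K^2}+\frac{\sigma^2}{2K^2}+O(r^3/K).\tag{11}
$$

*Conclusion.* The variable $1\{a\in U\}\{f(a)-L(a)\}$ also has bounded second moment and conditional mean zero. By (4), $\mathrm E_\Omega\{f(a)-L(a)\}=O(N^{-3})$. Subtracting (11) from (10) and using (5), we find

$$
\mathrm E(\mathrm{CV}^{\mathrm E}_{N,K}(\lambda)-s_N)=b(t)+O\big((tK+K^{-1})r^3\big),\qquad\lambda\in\Lambda .
$$

The remainder is $O(r^3/K)$ for $\lambda=0$, and also for $\lambda=\lambda^{\mathrm E}$ because $t^{\mathrm E}\le K^{-2}$. For $\lambda=1$ it is $O(r^3)$, but this term enters (1) with weight $\lambda^{\mathrm M}\le1/K$. Theorem 2 now follows from (2). ∎
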